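\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithmic,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\bm A}\newcommand{\Db}{\bm D}\newcommand{\Wb}{\bm W}
\newcommand{\ab}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\cb}{\bm c}
\newcommand{\gb}{\bm g}\newcommand{\pb}{\bm p}\newcommand{\qb}{\bm q}
\newcommand{\ub}{\bm u}\newcommand{\vb}{\bm v}\newcommand{\wb}{\bm w}
\newcommand{\xb}{\bm x}\newcommand{\yb}{\bm y}\newcommand{\zb}{\bm z}
\newcommand{\XC}{\mathcal X}\newcommand{\CC}{\mathcal C}
\newcommand{\ZC}{\mathcal Z}\newcommand{\QC}{\mathcal Q}
\newcommand{\dist}{\mathsf{dist}}\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Memory-efficient Algorithm with Near-optimal Complexity for Sparsity Regularized Image Reconstruction}
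\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a first-order algorithm for least squares image reconstruction with an $\ell^1$ penalty on a redundant transform of the image. It keeps six image-sized arrays, never stores the dual variable, and converges linearly on every instance, including those with a rank-deficient measurement operator. The algorithm finds the dual variable one digit at a time, and discards each digit after applying the adjoint transform to it. We prove that the number of products with the measurement operator is optimal in the worst case, even among first-order methods with unlimited memory. With $2r+4$ arrays, the number of sweeps through the $N$ rows of the transform is within a factor $O(N^{1/(4r)})$ of optimal. For anisotropic total variation on a voxel grid, this extra factor is a constant already with six arrays.
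\end{abstract}

\section{Introduction}
Edge-preserving regularizers in tomography penalize a transform of the image that can be many times larger than the image itself. Proximal splitting methods, such as the primal-dual algorithm of Chambolle and Pock (PDCP) \cite{cp} and the linearized augmented Lagrangian method (LALM) \cite{lalm}, keep one dual value per transform coefficient. In return they are fast: for a quadratic data-fit and an $\ell^1$ penalty, PDCP converges linearly \cite{fercoq}. Ongie, Murthy, Balzano and Fessler \cite{ongie} pointed out that this storage can be prohibitive in 3D computed tomography (CT), and sought comparable speed from a few image-sized arrays. Their primal-dual Frank-Wolfe algorithm (PDFW) performs well in their experiments, but their convergence theorem gives no rate. The best published first-order guarantees that we know of at this level of memory come from smoothing \cite{nesterov} with continuation \cite{hops}. They need on the order of $1/\eps$ iterations to come within distance $\eps$ of a solution.

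This paper shows that, in the worst case, almost no speed has to be given up for memory. The main idea is to confine the dual variable to a sequence of shrinking cubes, all inside the original dual constraint set. Because these sets are exact cubes, each one leads to a problem of the original form, with a smaller regularization parameter and an added linear term. The center of the cube enters only through that linear term, which is image-sized. A fixed relative accuracy in each problem is enough to locate the next cube, so the smoothing parameter never has to be decreased.

Let $\kappa$ and $\chi$ be the condition numbers of the cost and of the transform, as defined in Section~\ref{sec:problem}. For every fixed $r\ge1$, we reach relative accuracy $\eps$ with $2r+4$ image-sized arrays, using
\[
O\big(\sqrt\kappa\,\log\tfrac1\eps\big)\ \text{data-fit gradients}
\qquad\text{and}\qquad
O\big(N^{1/(4r)}\chi\sqrt\kappa\,\log\tfrac1\eps\big)\ \text{sweeps through the transform}
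\]
(Theorem~\ref{thm:main}). We assume no strong convexity, uniqueness or strict complementarity.

Finally, we show that first-order methods with unlimited memory need $\Omega(\sqrt\kappa\log\frac1\eps)$ and $\Omega(\chi\sqrt\kappa\log\frac1\eps)$ operations of these two kinds (Theorem~\ref{thm:lower}). Thus the possible price of discarding the dual variable is at most an arbitrarily small power of $N$.

\section{Problem Formulation}\label{sec:problem}
As in \cite{ongie}, the problem is
\begin{equation}\label{eq:primal}
\min_{\xb\in\R^n}\ F(\xb):=f(\xb)+\lambda\|\Db\xb\|_1,
\qquad f(\xb):=\tfrac12\|\Ab\xb-\bb\|_{\Wb}^2 .
\end{equation}
The measurement operator $\Ab\in\R^{m\times n}$ and the transform $\Db\in\R^{N\times n}$ are arbitrary nonzero matrices, $\Wb$ is positive and diagonal, and $\lambda>0$. The case of interest is $N\gg n$. Unmarked norms are Euclidean or spectral, and $L=\|\Ab^T\Wb\Ab\|$. Since $F$ is coercive modulo $\ker\Ab\cap\ker\Db$, it attains its minimum $F^*$ on a nonempty set $\XC^*$.

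Let $\CC=[-1,1]^N$ and $\ZC=\lambda\Db^T\CC$, so that
\begin{equation}\label{eq:saddle}
\lambda\|\Db\xb\|_1=\max_{\yb\in\lambda\CC}\ip{\yb}{\Db\xb}=\max_{\qb\in\ZC}\ip{\qb}{\xb}.
\end{equation}
By strict convexity, $\Ab\xb^*$ is the same for all $\xb^*\in\XC^*$, and hence so is $\zb^*:=-\nabla f(\xb^*)$. Optimality says that $\zb^*$ maximizes $\ip{\cdot}{\xb^*}$ over $\ZC$. Therefore the smooth convex function $f+\ip{\zb^*}{\cdot}$ has minimum $F^*$, attained at $\xb^*$, and
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\|\nabla f(\xb)+\zb^*\|^2\le f(\xb)+\ip{\zb^*}{\xb}-F^*\le\tfrac L2\|\xb-\xb^*\|^2 .
\end{equation}

\emph{Conditioning of the transform.}
For $p\in\{2,\infty\}$ let $H_p$ be the least constant with the following property: for all $\yb\in\CC$ and $\qb\in\Db^T\CC$ there is $\yb'\in\CC$ such that
\begin{equation}\label{eq:hoffman}
\Db^T\yb'=\qb,\qquad \|\yb'-\yb\|_p\le H_p\|\qb-\Db^T\yb\| .
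\end{equation}
These constants depend only on $\Db$ and are finite by Hoffman's bound \cite{hoffman}. By scaling, \eqref{eq:hoffman} also holds for every cube $\rho\CC$. We set
\[
H=H_2,\qquad \chi=\|\Db\|H\ge1,\qquad \Lambda=\sqrt N\,H_\infty/H .
\]
Since $H_\infty\le H\le\sqrt N H_\infty$, we have $1\le\Lambda\le\sqrt N$. If $\Db$ has full row rank, $\chi$ is its usual condition number.

\emph{Conditioning of the cost.}
Given an initial image $\xb^{\rm init}$, put $e_0=\max\{F(\xb^{\rm init})-F^*,\ \lambda^2/(160LH_\infty^2)\}$. Let $\mu\in(0,L]$ satisfy
\begin{equation}\label{eq:growth}
F(\xb)-F^*\ge\tfrac\mu2\dist(\xb,\XC^*)^2\qquad\text{whenever } F(\xb)-F^*\le e_0 .
\end{equation}
We set $\kappa=L/\mu$ and measure accuracy relative to $R_0=\sqrt{40e_0/\mu}$.

It is well known that such a $\mu$ always exists. Indeed, $\XC^*$ is the polyhedron $\{\xb:\Ab\xb=\Ab\xb^*,\ \|\Db\xb\|_1\le\|\Db\xb^*\|_1\}$. If $e=F(\xb)-F^*$, then $\|\Ab(\xb-\xb^*)\|_{\Wb}\le\sqrt{2e}$ and $\lambda(\|\Db\xb\|_1-\|\Db\xb^*\|_1)\le e+\|\Ab\xb^*-\bb\|_{\Wb}\sqrt{2e}$. Hoffman's bound then gives $\dist(\xb,\XC^*)=O(\sqrt e+e)$.

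\emph{Operations.}
A \emph{gradient} is one evaluation of $\nabla f$, that is, one product with $\Ab$ and one with $\Ab^T$. A \emph{sweep} visits the rows of $\Db$ once. At each row it takes inner products with stored images, and adds a multiple of the row to an image-sized accumulator. As in \cite{ongie}, this needs no array of length $N$. All statements are in exact arithmetic.

\section{Primal-Dual Cube Shrinking Algorithm}
If the cube $\lambda\CC$ in \eqref{eq:saddle} is replaced by a smaller cube $\cb+\rho\CC\subset\lambda\CC$, the cost becomes
\begin{equation}\label{eq:stage}
f(\xb)+\ip{\zb}{\xb}+\rho\|\Db\xb\|_1,\qquad \zb=\Db^T\cb .
\end{equation}
The algorithm works in stages, and passes only $(\xb,\zb,\rho)$ from one stage to the next. Below, $\clip_\rho$ denotes entrywise projection onto $[-\rho,\rho]$.

\subsection{Cube shrinking dual update}
Suppose $\yb$ estimates a dual solution of \eqref{eq:stage} to within $\rho'$ in each entry. That solution then lies in the box $\rho\CC\cap(\yb+\rho'\CC)$. We cannot keep this box, since it has $N$ different side lengths. We enlarge it to a cube that is still feasible.

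\begin{lem}\label{lem:cube}
Let $0<\rho'\le\rho$, $\yb\in\R^N$ and $\cb=\clip_{\rho-\rho'}(\yb)$. Then
$\rho\CC\cap(\yb+\rho'\CC)\subset\cb+\rho'\CC\subset\rho\CC$.
\end{lem}
\begin{proof}
The second inclusion holds because $|c_i|\le\rho-\rho'$. For the first, if $|y_i|\le\rho-\rho'$ then $c_i=y_i$. If $y_i>\rho-\rho'$, then $[-\rho,\rho]\cap[y_i-\rho',y_i+\rho']\subset[\rho-2\rho',\rho]=[c_i-\rho',c_i+\rho']$. The remaining case is symmetric.
\end{proof}

This leads to the update
\begin{equation}\label{eq:zup}
\zb\leftarrow\zb+\Db^T\clip_{\rho-\rho'}(\yb),\qquad \rho\leftarrow\rho' .
\end{equation}
The clipped vectors are successive signed digits of a dual solution. Each is used in one sweep and is not needed again.

\subsection{Proximal dual update}
We obtain the estimate $\yb$ from a few steps of the method of multipliers \cite{rockafellar}, started afresh at $\yb_0=0$ in each stage. Fix $\nu>0$. Step $j$ computes an approximate minimizer $\xb_j$ of $f+h_j$ and then defines $\yb_j$, where
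\begin{align}
h_j(\xb)&=\ip{\zb}{\xb}+\max_{\yb\in\rho\CC}\Big\{\ip{\yb}{\Db\xb}-\tfrac\nu2\|\yb-\yb_{j-1}\|^2\Big\},\label{eq:h}\\
\yb_j&=\clip_\rho(\yb_{j-1}+\Db\xb_j/\nu).\label{eq:y}
\end{align}
The function $h_j$ is convex. Its gradient $\nabla h_j(\xb)=\zb+\Db^T\clip_\rho(\yb_{j-1}+\Db\xb/\nu)$ is $\|\Db\|^2/\nu$-Lipschitz.

The vectors $\yb_j$ are never stored. By \eqref{eq:y}, each entry of $\yb_{j-1}$ can be recomputed from $\xb_1,\dots,\xb_{j-1}$ and one row of $\Db$. Hence $\nabla h_j$ costs one sweep with $j$ inner products per row.

\subsection{Primal update}
The minimization of $f+h_j$ must make the gradient small as well as the cost, since $\yb_j$ is read off from the gradient. It should also call $\nabla f$ rarely. We assemble such a routine from known ingredients, credited in Section~\ref{sec:connections}.

Let $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. For $k\ge1$ we have $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+1)/2$. Let $\beta_k=(t_k-1)/t_{k+1}$ and
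\[
M=2L+\|\Db\|^2/\nu .
\]
For a convex function $\Psi$ with $M$-Lipschitz gradient, consider the recursion
\begin{equation}\label{eq:momentum}
\vb_k=\ub_{k-1}+\alpha_k(\ub_{k-1}-\ub_{k-2}),\qquad \ub_k=\vb_k-\nabla\Psi(\vb_k)/M,\qquad k=1,\dots,K,
\end{equation}
with $\ub_{-1}=\ub_0$. The routine $\mathsf{UpDown}(\Psi,\vb,K)$ runs \eqref{eq:momentum} from $\ub_0=\vb$ with $\alpha_k=\beta_{k-1}$. It then restarts from the result with the reversed momenta $\alpha_k=\beta_{K+2-k}$, and returns the last iterate $\ub_K$.

\begin{lem}\label{lem:updown}
The point $\ub=\mathsf{UpDown}(\Psi,\vb,K)$ satisfies, for every $\pb\in\R^n$,
\[
\Psi(\ub)+\tfrac{K^2}{8M}\|\nabla\Psi(\ub)\|^2\le\Psi(\pb)+\tfrac{2M}{K^2}\|\vb-\pb\|^2 .
\]
\end{lem}

For $h$ of the form \eqref{eq:h}, define the approximate proximal gradient step
\[
P(\vb)=\mathsf{UpDown}\big(h+L\|\cdot-\ab\|^2,\ \vb,\ K\big),\qquad \ab=\vb-\nabla f(\vb)/(2L).
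\]
The routine $\mathsf{Solve}(h,\xb)$ sets $\ub_0=\wb_0=\xb$, computes for $i=1,\dots,J$
\begin{equation}\label{eq:outer}
\vb_i=\big(1-\tfrac1{t_i}\big)\ub_{i-1}+\tfrac1{t_i}\wb_{i-1},\qquad
\ub_i=P(\vb_i),\qquad
\wb_i=\wb_{i-1}-\tfrac{t_i}{2L}\big(\nabla f(\vb_i)+\nabla h(\ub_i)\big),
\end{equation}
and returns $P(\ub_J)$. It uses $J+1$ gradients and at most $(J+1)(2K+1)$ sweeps.

\begin{lem}\label{lem:solve}
Let $K\ge3\sqrt{M/L}$, $\Phi=f+h$ and $\xb^+=\mathsf{Solve}(h,\xb)$. Then for every $\pb\in\R^n$,
\begin{equation}\label{eq:solve}
\Phi(\xb^+)+\tfrac1{8L}\|\nabla\Phi(\xb^+)\|^2\le\Phi(\pb)+\tfrac{4L}{J^2}\|\xb-\pb\|^2 .
\end{equation}
\end{lem}
Both lemmas are proved in Section~\ref{sec:analysis}.

\begin{algorithm}[ht]
\caption{Primal-Dual Cube Shrinking (PDCS)}\label{alg}
\begin{algorithmic}
\STATE Choose $\nu>0$ and integers $r,J,K\ge1$, $S\ge0$.
\STATE Set $\xb^{(-S)}=\xb^{\rm init}$, $\zb=0\in\R^n$, $\rho=\lambda$.
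\FOR{$s=-S,-S+1,\dots$}
  \STATE $\xb_j=\mathsf{Solve}(h_j,\xb^{(s)})$ for $j=1,\dots,r$ \hfill($h_j$ and $\yb_j$ are given implicitly by \eqref{eq:h}, \eqref{eq:y} and $\yb_0=0$)
  \STATE $\xb_j=\mathsf{Solve}(h_j,\xb_{j-1})$ for $j=r+1,\dots,2r-1$
  \STATE $\xb^{(s+1)}=\xb_{2r-1}$
  \IF{$s\ge0$}
    \STATE $\zb\leftarrow\zb+\Db^T\clip_{(1-2^{-r})\rho}(\yb_{2r-1})$, then $\rho\leftarrow2^{-r}\rho$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm summary and convergence}
Algorithm~\ref{alg} collects the updates. Its first $S$ stages are a warm-up in which the cube does not shrink. For $r=1$, each later stage approximately minimizes a Huber smoothing of \eqref{eq:stage}, adds $\Db^T\clip_{\rho/2}(\Db\xb/\nu)$ to $\zb$, and halves $\rho$.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{eq:params}
\nu\le\frac1{320LH^2\Lambda^{1/r}},\qquad J\ge18\sqrt\kappa,\qquad K\ge3\sqrt{M/L},\qquad 2^{rS}\lambda\ge2H_\infty\sqrt{40Le_0}.
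\end{equation}
Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\dist(\xb^{(s)},\XC^*)\le\frac{\lambda}{2H_\infty\sqrt{L\mu}}\;2^{-rs}\qquad\text{for all }s\ge-S .
\end{equation}
Take the largest $\nu$ and the smallest $J,K,S$ allowed by \eqref{eq:params}, and let $0<\eps<1$. Then the algorithm reaches $\dist(\xb^{(s)},\XC^*)\le\eps R_0$ after
\[
O\big(\sqrt\kappa\,(r+\log\tfrac1\eps)\big)\ \text{gradients}\qquad\text{and}\qquad
O\big(\Lambda^{1/(2r)}\chi\sqrt\kappa\,(r+\log\tfrac1\eps)\big)\ \text{sweeps},
\]
with absolute implied constants, where $\Lambda^{1/(2r)}\le N^{1/(4r)}$. It stores $2r+4$ arrays of length $n$ and none of length $N$. Each sweep takes at most $2r-1$ inner products per row.
\end{thm}

The factor $\Lambda^{1/(2r)}$ is bounded for every transform once $r=\lceil\log_2 2N\rceil$. For total variation on a grid it is bounded already for $r=1$.

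\begin{prop}\label{prop:tv}
Let $\Db$ take differences along the $N$ edges of a graph on $n$ nodes that has a Hamiltonian path, such as a voxel grid. Then $H_\infty\le\sqrt n/2$ and $n/\pi\le H\le n/2$. In particular, $\Lambda\le\frac\pi2\sqrt{N/n}$.
\end{prop}
For the regularizer with thirteen difference directions used in \cite{ongie}, this gives $\Lambda^{1/2}<2.4$.

The constants $\mu$, $H$ and $H_\infty$ need not be known, because a standard grid search can be run sequentially. Take $r=1$ and $\xb^{\rm init}=0$. For $T=1,2,4,\dots$, go through the pairs $i,j\ge1$ for which $S:=\lfloor T/(i^2j^22^{i+j})\rfloor\ge1$. For each pair run $2S$ stages with $\nu=4^{-i}\|\Db\|^2/L$, $J=2^j$ and the smallest allowed $K$. Keep the output of lowest cost in one extra array.

A stage takes $O(2^{i+j})$ operations, so round $T$ takes $O(T)$. Put $B=\Lambda^{1/2}\chi\sqrt\kappa$. Some pair with $2^{i+j}=O(B)$ satisfies \eqref{eq:params} for all large $T$. Its output is within $2^{-S}R_0$ of $\XC^*$, where $S=\Omega(T/(B\log^4 2B))$. Since $F$ is Lipschitz within distance $R_0$ of $\XC^*$, the retained images converge linearly in cost, and by \eqref{eq:growth} also in distance.

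\subsection{Connections to earlier algorithms}\label{sec:connections}
The idea of keeping $\Db^T\yb$ in place of $\yb$ is taken from PDFW \cite{ongie}. It is also used for the constraint $\Db\xb=0$, where the dual update is linear, in the optimal method of Salim et al.\ \cite{salim}. In \eqref{eq:primal} the dual update involves a projection onto a cube, and accelerated splittings such as \cite{csr} carry the dual vector. Saddle point methods built on Frank-Wolfe steps \cite{kp,gt} have sublinear guarantees.

The linearly convergent Frank-Wolfe variants in \cite{bs,gm,garber} either keep a list of vertices or optimize over the face containing the iterate. For $\lambda\CC$, that face is described by $N$ symbols. In the streaming literature, implicit dual vectors give $O(n)$ memory and about $1/\eps$ passes for box-simplex games \cite{assadi}. The interior point method of \cite{liu} solves general linear programs to high accuracy with about $n^2$ memory.

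Shrinking a box around an approximate solution is the principle of proximity scaling \cite{hs}, and redundant signed digits go back to \cite{avizienis}. What we add is that exact cubes allow the center to be forgotten, together with an analysis that needs no strong convexity. The routine $\mathsf{Solve}$ is a form of accelerated gradient sliding \cite{lo} and follows the design of \cite{kovalev}. Decreasing momentum as a way to make gradients small is due to Kim and Fessler \cite{kf}, and its interpretation as time reversal is due to \cite{hdual}. We claim no novelty for Lemmas~\ref{lem:updown} and~\ref{lem:solve}.

\subsection{Memory benefits}\label{sec:memory}
Recursion \eqref{eq:momentum} needs three arrays: $\ub_{k-1}$, $\vb_k$ and an accumulator for $\ub_k$. The routine $\mathsf{Solve}$ adds $\ab$ and $\wb$. It does not have to keep $\nabla f(\vb_i)$, whose contribution to $\wb_i$ can be made before $\mathsf{UpDown}$ starts. With $\zb$ this makes six arrays. The earlier $\xb_j$, together with $\xb^{(s)}$ while $j<r$, occupy at most $2r-2$ more.

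A lean variant replaces $\mathsf{Solve}(h,\xb)$ by $\mathsf{UpDown}(f+h,\xb,JK)$. By Lemma~\ref{lem:updown} it also satisfies \eqref{eq:solve}, which is the only property of $\mathsf{Solve}$ used in the analysis. So \eqref{eq:rate} and the sweep count hold with two fewer arrays, at the price of one gradient per sweep. Table~\ref{table} compares the methods.

\begin{table}[ht]
\centering
\caption{Stored arrays. The counts in the first three rows are from \cite{ongie}.}\label{table}
\begin{tabular}{l|c|c|c|c}
 & length $n$ & length $N$ & length $m$ & image and transform storage, $N=13n$\\ \hline
LALM & 4 & 2 & 2 & $30n$\\
PDCP & 2 & 1 & 2 & $15n$\\
PDFW with over-relaxation & 3 & 0 & 2 & $3n$\\ \hline
PDCS, $r=1$ & 6 & 0 & 2 & $6n$\\
PDCS, $r=1$, lean & 4 & 0 & 2 & $4n$
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:analysis}
When $\Ab$ has a null space, it is not enough that the current cube contains a dual solution, since \eqref{eq:stage} may then have minimizers far from $\XC^*$. We maintain a stronger property. The set $\zb+\rho\Db^T\CC$ will always contain a whole neighborhood of $\zb^*$ in $\ZC$, of the form
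\[
\ZC_\delta=\{\qb\in\ZC:\|\qb-\zb^*\|\le\delta\}.
\]
Throughout this section, $\bar\delta=\sqrt{40Le_0}$. Note that $\bar\delta\ge\lambda/(2H_\infty)$ and $R_0=\bar\delta/\sqrt{L\mu}$.

\subsection{Growth of the localized cost}
Let $F_\delta(\xb)=f(\xb)+\max_{\qb\in\ZC_\delta}\ip{\qb}{\xb}$. Since $\zb^*\in\ZC_\delta$, \eqref{eq:smooth} gives
\begin{equation}\label{eq:Fdelta}
F_\delta(\xb)-F^*\ge\tfrac1{2L}\|\nabla f(\xb)+\zb^*\|^2 .
\end{equation}

\begin{lem}\label{lem:growth}
If $0<\delta\le\bar\delta$ and $F_\delta(\xb)-F^*\le\delta^2/(40L)$, then $\dist(\xb,\XC^*)\le\delta/(2\sqrt{L\mu})$.
\end{lem}
\begin{proof}
Let $e=F_\delta(\xb)-F^*$. Let $\xb'$ be the exact proximal gradient step for $F_\delta$ from $\xb$ with step-size $1/L$, and let $e'=F_\delta(\xb')-F^*\ge0$. The optimality condition of this step says that $\qb'=L(\xb-\xb')-\nabla f(\xb)$ maximizes $\ip{\cdot}{\xb'}$ over $\ZC_\delta$. The usual descent inequality gives $e'+\frac L2\|\xb-\xb'\|^2\le e$. Together with \eqref{eq:Fdelta},
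\[
\|\qb'-\zb^*\|\le L\|\xb-\xb'\|+\|\nabla f(\xb)+\zb^*\|\le2\sqrt{2Le}<\delta .
\]
So $\qb'$ is a local maximizer of a linear function on the convex set $\ZC$, and hence a global one. It follows that $F(\xb')-F^*=e'\le e_0$. By \eqref{eq:growth} and $\mu\le L$,
\[
\dist(\xb,\XC^*)\le\sqrt{2(e-e')/L}+\sqrt{2e'/\mu}\le2\sqrt{e/\mu}\le\delta/\sqrt{10L\mu}.\qedhere
\]
\end{proof}

\subsection{One multiplier step}
Fix $\zb$ and $\rho$, and write $\QC=\zb+\rho\Db^T\CC$ and $\qb_j=\zb+\Db^T\yb_j$. When $\zb^*\in\QC$, let $d_j$ be the distance from $\yb_j$ to the set $\{\yb\in\rho\CC:\zb+\Db^T\yb=\zb^*\}$. By \eqref{eq:hoffman},
\begin{equation}\label{eq:dj}
d_j\le H\|\qb_j-\zb^*\| .
\end{equation}

\begin{lem}\label{lem:step}
Assume \eqref{eq:params}. Let $0<\delta\le\bar\delta$, $\ZC_\delta\subset\QC\subset\ZC$ and $\dist(\xb,\XC^*)\le\delta/\sqrt{L\mu}$. Let $\xb_j=\mathsf{Solve}(h_j,\xb)$, and suppose that
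\[
d_{j-1}\le2\gamma\Lambda^{1/r}H\delta\qquad\text{for some }\gamma\ge1 .
\]
Then $\|\qb_j-\zb^*\|\le\gamma\delta/2$. If $\gamma=1$, then also $\dist(\xb_j,\XC^*)\le\delta/(2\sqrt{L\mu})$.
\end{lem}
\begin{proof}
For $\qb\in\QC$ let $d(\qb)=\min\{\|\yb-\yb_{j-1}\|:\yb\in\rho\CC,\ \zb+\Db^T\yb=\qb\}$, and write $d_*=d(\zb^*)=d_{j-1}$. Then
\[
\Phi(\ub):=f(\ub)+h_j(\ub)=f(\ub)+\max_{\qb\in\QC}\big\{\ip{\qb}{\ub}-\tfrac\nu2d(\qb)^2\big\}.
\]
The function $d$ is convex, and it is $H$-Lipschitz on $\QC$ by \eqref{eq:hoffman}. Restricting the maximum to $\ZC_\delta$ gives
\begin{equation}\label{eq:lowerPhi}
\Phi\ge F_\delta-\tfrac\nu2(d_*+H\delta)^2 .
\end{equation}

Next we bound $\Phi$ from above at a suitable point. The function $\min_{\qb\in\QC}\{d(\qb)+H\|\cdot-\qb\|\}$ is a convex $H$-Lipschitz extension of $d$ to $\R^n$. Let $\gb$ be one of its subgradients at $\zb^*$. Then $\|\gb\|\le H$, and for all $\qb\in\QC$,
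\[
\tfrac12d(\qb)^2\ge\tfrac12d_*^2+d_*\big(d(\qb)-d_*\big)\ge\tfrac12d_*^2+d_*\ip{\gb}{\qb-\zb^*}.
\]
Let $\xb^*$ be the point of $\XC^*$ nearest to $\xb$, and put $\pb=\xb^*+\nu d_*\gb$. For $\qb\in\QC\subset\ZC$ we have $\ip{\qb}{\xb^*}\le\ip{\zb^*}{\xb^*}$. Hence $\ip{\qb}{\pb}-\frac\nu2d(\qb)^2\le\ip{\zb^*}{\pb}-\frac\nu2d_*^2$, and \eqref{eq:smooth} yields
\begin{equation}\label{eq:upperPhi}
\Phi(\pb)\le F^*+\tfrac L2(\nu Hd_*)^2-\tfrac\nu2d_*^2 .
\end{equation}

Insert \eqref{eq:lowerPhi} and \eqref{eq:upperPhi} into \eqref{eq:solve}. The terms $\frac\nu2d_*^2$ cancel, leaving
\[
F_\delta(\xb_j)-F^*+\tfrac1{8L}\|\nabla\Phi(\xb_j)\|^2
\le\nu Hd_*\delta+\tfrac12\nu H^2\delta^2+\tfrac L2(\nu Hd_*)^2+\tfrac{4L}{J^2}\|\xb-\pb\|^2 .
\]
The hypotheses give
\[
\nu Hd_*\le\frac{\gamma\delta}{160L},\qquad \nu H^2\le\frac1{320L},\qquad
\frac{4L}{J^2}\le\frac\mu{81},\qquad \|\xb-\pb\|\le\frac{161}{160}\,\frac{\gamma\delta}{\sqrt{L\mu}} .
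\]
Therefore
\begin{equation}\label{eq:key}
F_\delta(\xb_j)-F^*+\tfrac1{8L}\|\nabla\Phi(\xb_j)\|^2
\le\Big(\frac1{160}+\frac1{640}+\frac1{51200}+\frac1{79}\Big)\frac{\gamma^2\delta^2}{L}\le\frac{\gamma^2\delta^2}{40L}.
\end{equation}
Now $\qb_j-\zb^*=\nabla\Phi(\xb_j)-(\nabla f(\xb_j)+\zb^*)$. The Cauchy-Schwarz inequality, \eqref{eq:Fdelta} and \eqref{eq:key} give
\[
\|\qb_j-\zb^*\|^2\le(8L+2L)\Big(\tfrac1{8L}\|\nabla\Phi(\xb_j)\|^2+\tfrac1{2L}\|\nabla f(\xb_j)+\zb^*\|^2\Big)\le\tfrac14\gamma^2\delta^2 .
\]
If $\gamma=1$, the second claim follows from \eqref{eq:key} and Lemma~\ref{lem:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\delta_s=\min\{\bar\delta,\ 2^{-rs}\lambda/(2H_\infty)\}$. Then $\delta_{s+1}\ge2^{-r}\delta_s$, and the value of $\rho$ during stage $s$ satisfies $\rho\le2H_\infty\delta_s$. Both relations are equalities for $s\ge0$. We show by induction that, at the start of stage $s$,
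\begin{equation}\label{eq:invariant}
\ZC_{\delta_s}\subset\zb+\rho\Db^T\CC\subset\ZC,\qquad \dist(\xb^{(s)},\XC^*)\le\delta_s/\sqrt{L\mu}.
\end{equation}
For $s\le0$ the middle set is $\ZC$, so the inclusions hold. By \eqref{eq:params} we have $\delta_{-S}=\bar\delta$, so the distance bound for $s=-S$ follows from \eqref{eq:growth}. Now assume \eqref{eq:invariant} for some $s$, and write $\delta=\delta_s$.

\emph{The first $r$ steps recover the dual variable.}
We claim that Lemma~\ref{lem:step} applies at step $j\le r$ with $\gamma=\gamma_j:=\Lambda^{1-j/r}$. For $j=1$, since $\yb_0=0$,
\[
d_0\le\sqrt N\rho\le2\sqrt NH_\infty\delta=2\gamma_1\Lambda^{1/r}H\delta .
\]
If the lemma applies at step $j<r$, then \eqref{eq:dj} gives $d_j\le\gamma_jH\delta/2\le2\gamma_{j+1}\Lambda^{1/r}H\delta$. This proves the claim. Since $\gamma_r=1$, we obtain the case $i=1$ of
\begin{equation}\label{eq:halving}
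\|\qb_{r-1+i}-\zb^*\|\le2^{-i}\delta,\qquad \dist(\xb_{r-1+i},\XC^*)\le2^{-i}\delta/\sqrt{L\mu}.
\end{equation}

\emph{Each remaining step halves the error.}
Suppose \eqref{eq:halving} holds for some $i<r$. Then $d_{r-1+i}\le2^{-i}H\delta$ by \eqref{eq:dj}. So Lemma~\ref{lem:step} applies at step $r+i$ with $2^{-i}\delta$ in place of $\delta$ and with $\gamma=1$. This gives \eqref{eq:halving} for $i+1$. The case $i=r$ yields the distance bound in \eqref{eq:invariant} for $s+1$.

\emph{Shrinking preserves the inclusions.}
Let $s\ge0$ and $\rho'=2^{-r}\rho=2H_\infty\delta_{s+1}$, and put $\cb=\clip_{\rho-\rho'}(\yb_{2r-1})$. Take any $\qb\in\ZC_{\delta_{s+1}}$. By \eqref{eq:invariant} it lies in $\zb+\rho\Db^T\CC$, and by \eqref{eq:halving} it satisfies $\|\qb-\qb_{2r-1}\|\le2\delta_{s+1}$. By \eqref{eq:hoffman} with $p=\infty$, we can write $\qb=\zb+\Db^T\yb'$ with $\yb'\in\rho\CC$ and $\|\yb'-\yb_{2r-1}\|_\infty\le\rho'$. Lemma~\ref{lem:cube} gives $\yb'\in\cb+\rho'\CC\subset\rho\CC$. Hence
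\[
\ZC_{\delta_{s+1}}\subset(\zb+\Db^T\cb)+\rho'\Db^T\CC\subset\ZC .
\]
This completes the induction and proves \eqref{eq:rate}.

\emph{Operation counts.}
For the smallest $S$ we have $2^{rS}\lambda/(2H_\infty)\le2^r\bar\delta$. So after $k$ stages the distance to $\XC^*$ is at most $2^{-r(k-1)}R_0$. Thus $k=1+\lceil r^{-1}\log_2\frac1\eps\rceil$ stages suffice. They make at most $4r+2\log_2\frac1\eps$ calls to $\mathsf{Solve}$. For the largest $\nu$ we have $M/L\le322\chi^2\Lambda^{1/r}$, so that $K\le55\chi\Lambda^{1/(2r)}$. Also $J\le19\sqrt\kappa$. The stated counts follow, and the storage was counted in Section~\ref{sec:memory}. \qed

\subsection{Proofs of the auxiliary results}
\begin{proof}[Proof of Lemma~\ref{lem:updown}]
The first run is Nesterov's accelerated method. Its standard estimate \cite{bt} bounds the final value by $\Psi(\pb)+2M\|\vb-\pb\|^2/K^2$. This holds for every $\pb$, by the telescoping argument recalled in the next proof. It therefore suffices to show that the second run satisfies
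\begin{equation}\label{eq:down}
\Psi(\ub_0)-\Psi(\ub_K)\ge\tfrac1{2M}(t_{K+1}^2-1)\|\nabla\Psi(\ub_K)\|^2,
\end{equation}
because $t_{K+1}^2-1\ge K^2/4$.

Scale so that $M=1$. Append a step $K+1$ with $\alpha_{K+1}=\beta_1=0$, so that $\vb_1=\ub_0$ and $\vb_{K+1}=\ub_K$. Put
\[
\gb_k=\nabla\Psi(\vb_k),\qquad \wb_k=\ub_k-\ub_{k-1}=\alpha_k\wb_{k-1}-\gb_k,\qquad \varphi_k=\Psi(\vb_k)-\tfrac12\|\gb_k\|^2,
\]
with $\wb_0=0$. Smoothness and convexity give $\Psi(\vb_i)\ge\Psi(\vb_k)+\ip{\gb_k}{\vb_i-\vb_k}+\frac12\|\gb_i-\gb_k\|^2$, which is the same as
\begin{equation}\label{eq:interp}
\varphi_i-\varphi_k\ge\ip{\gb_k}{\ub_i-\ub_k}.
\end{equation}
Let $\tau_k=t_{K+2-k}$. Then $\tau_{K+1}=1$, $\tau_k^2-\tau_k=\tau_{k+1}^2$ and $\alpha_k=(\tau_k-1)/\tau_{k-1}$. For $1\le k\le K$ let $c_k=\tau_{k+1}^{-2}-\tau_k^{-2}=1/(\tau_k\tau_{k+1}^2)$. For $2\le k\le K$ we have $c_k\alpha_k=c_{k-1}$. Hence $\sum_{i\le k}c_i\gb_i=-c_k\wb_k$ for all $k\le K$.

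Add \eqref{eq:interp} for the pairs $(k-1,k)$, $2\le k\le K+1$, with weights $\tau_k^{-2}$, and for the pairs $(K+1,k)$, $1\le k\le K$, with weights $c_k$. The left side telescopes. Since $\alpha_k\tau_k^{-2}+c_{k-1}=1/(\tau_k\tau_{k-1})$, the result is
\[
\frac{\varphi_1-\varphi_{K+1}}{\tau_1^2}\ge\sum_{k=2}^{K+1}\Big(\frac{\|\wb_k\|^2}{\tau_k^2}-\frac{\ip{\wb_k}{\wb_{k-1}}}{\tau_k\tau_{k-1}}\Big)
\ge\frac{\|\wb_{K+1}\|^2}{2}-\frac{\|\wb_1\|^2}{2\tau_1^2}.
\]
Substituting $\wb_1=-\gb_1$ and $\wb_{K+1}=-\gb_{K+1}$ gives \eqref{eq:down}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $\ub=P(\vb)$ and $\gb=\nabla f(\vb)+\nabla h(\ub)$. The function $\Psi=h+L\|\cdot-\ab\|^2$ is $2L$-strongly convex, its gradient is $M$-Lipschitz, and $\nabla\Psi(\ub)=\gb+2L(\ub-\vb)$. Apply Lemma~\ref{lem:updown} with $\pb$ equal to the minimizer $\hat\ub$ of $\Psi$:
\[
\|\nabla\Psi(\ub)\|\le\tfrac{4M}{K^2}\|\vb-\hat\ub\|\le\tfrac{4L}9\Big(\|\ub-\vb\|+\tfrac1{2L}\|\nabla\Psi(\ub)\|\Big).
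\]
Hence $\|\gb+2L(\ub-\vb)\|\le L\|\ub-\vb\|$. Squaring gives $\ip{\gb}{\ub-\vb}\le-\frac1{4L}\|\gb\|^2-\frac{3L}4\|\ub-\vb\|^2$. By convexity of $f$ and $h$ and smoothness of $f$, we have $\Phi(\ub)\le\Phi(\pb')+\ip{\gb}{\ub-\pb'}+\frac L2\|\ub-\vb\|^2$ for all $\pb'$. Therefore
\begin{equation}\label{eq:descent}
\Phi(\ub)\le\Phi(\pb')+\ip{\gb}{\vb-\pb'}-\tfrac1{4L}\|\gb\|^2-\tfrac L4\|\ub-\vb\|^2 .
\end{equation}
At step $i$ of \eqref{eq:outer} take $\pb'=(1-1/t_i)\ub_{i-1}+\pb/t_i$, so that $\vb_i-\pb'=(\wb_{i-1}-\pb)/t_i$. Multiplying by $t_i^2$ and using convexity gives
\[
t_i^2\big(\Phi(\ub_i)-\Phi(\pb)\big)+L\|\wb_i-\pb\|^2\le t_{i-1}^2\big(\Phi(\ub_{i-1})-\Phi(\pb)\big)+L\|\wb_{i-1}-\pb\|^2 .
\]
Thus $\Phi(\ub_J)\le\Phi(\pb)+4L\|\xb-\pb\|^2/J^2$. For the last step use \eqref{eq:descent} with $\pb'=\vb=\ub_J$, together with $\|\nabla\Phi(\ub)\|^2\le2\|\gb\|^2+2L^2\|\ub-\vb\|^2$.
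\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Let $\yb,\yb''\in\CC$ and $\qb=\Db^T\yb''$. Decompose the flow $\yb''-\yb$ into cycles and source-to-sink paths that agree with it in sign. Delete the cycles and call the remainder $\yb'-\yb$. Then $\Db^T\yb'=\qb$, and $\yb'\in\CC$ because it lies entrywise between $\yb$ and $\yb''$. The paths have total value $\frac12\|\qb-\Db^T\yb\|_1\le\frac12\sqrt n\|\qb-\Db^T\yb\|$, and each has fewer than $n$ edges. This gives both upper bounds.

For the lower bound, number the nodes along a Hamiltonian path and orient every edge forward, which does not change $H$. Let $\yb$ be $0$ on the path and $1$ elsewhere. Let $\ub$ be $\sin(\pi i/n)$ on the $i$th path edge and $0$ elsewhere. Suppose $\yb'\in\CC$ and $\Db^T\yb'=\Db^T(\yb+\ub)$. Then $\yb'-\yb$ carries net flow $\sin(\pi i/n)$ out of $\{1,\dots,i\}$. Its entries off the path are nonpositive, so its entry on the $i$th path edge is at least $\sin(\pi i/n)$. Hence $H\ge\|\ub\|/\|\Db^T\ub\|=1/(2\sin\frac\pi{2n})\ge n/\pi$.
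\end{proof}

\section{Lower Bound for Unlimited Memory}
Call a method \emph{zero-respecting} if it starts from $\bb$ and zero arrays, and forms each new array in one of two ways. It may multiply an existing array by $\Ab$, $\Ab^T$, $\Db$ or $\Db^T$. It may also combine existing arrays of equal length by any rule whose output is zero in every position where all its inputs are zero. There is no limit on memory. When started at zero, PDCP, LALM, PDFW, smoothing methods and Algorithm~\ref{alg} are all of this type. The following theorem adapts the construction of \cite{scaman,salim} from linear constraints to \eqref{eq:primal}.

\begin{thm}\label{thm:lower}
Let $\kappa\ge7$, $\bar\chi\ge2$ and $0<\eps\le1/(16\kappa)$. There is an instance of \eqref{eq:primal} with $\xb^{\rm init}=0$, $L=\kappa$, $\mu=1$ and $\chi\le\bar\chi$ that has the following property. To come within distance $\eps R_0$ of $\XC^*$, every zero-respecting method needs at least $\frac1{22}\sqrt\kappa\ln\frac1\eps$ products with $\Ab$ or $\Ab^T$, and at least $\frac1{44}\bar\chi\sqrt\kappa\ln\frac1\eps$ products with $\Db^T$.
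\end{thm}
\begin{proof}
Let $p=\lfloor\bar\chi/2\rfloor\ge\bar\chi/4$ and $\eta=(\kappa-1)/2$. Define $\theta>0$ by $\cosh\theta=1+3/(2\eta)$, so that $\theta^2\le3/\eta\le7/\kappa\le1$. Let $\ell=\lfloor\frac1{2\theta}\ln\frac1\eps\rfloor$. Then $\ell\ge2$ and $\ell\ge\frac1{11}\sqrt\kappa\ln\frac1\eps$.

Let $\Db$ take differences along $\ell$ disjoint paths with $3p$ nodes each. It has full row rank, and $\chi=\cot\frac\pi{6p}\le2p\le\bar\chi$. Call the first $p$ nodes of a path its head and the last $p$ its tail. For $i<\ell$, pair the tail nodes of path $i$ one-to-one with the head nodes of path $i+1$. Put
\[
\tilde f(\xb)=\tfrac12\|\xb\|^2+\tfrac\eta2\sum_{v\in\text{head of path }1}(x_v-1)^2+\tfrac\eta2\sum_{\text{pairs }\{v,v'\}}(x_v-x_{v'})^2 .
\]
The Hessian of $\tilde f$ has extreme eigenvalues $1$ and $\kappa$, and couples only paired nodes. Let $\Ab$ be its symmetric square root, which also couples only paired nodes, and let $\Wb=\bm I$. Then $\tilde f$ differs from $f$ by a constant, for a vector $\bb$ supported on the first head.

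Let $\xb^*$ minimize $\tilde f$ over $\ker\Db$, and let $\xi_i$ be its value on path $i$. Stationarity reads $\xi_{i+1}+\xi_{i-1}=2\xi_i\cosh\theta$, with $\xi_0=1$ and $\xi_{\ell+1}=\xi_\ell$. Therefore
\[
\xi_i=\frac{\cosh((\ell+\frac12-i)\theta)}{\cosh((\ell+\frac12)\theta)},\qquad \xi_\ell\ge e^{-\ell\theta}\ge\sqrt\eps .
\]
There is a unique $\yb^*$ with $\Db^T\yb^*=-\nabla f(\xb^*)$. It is nonzero, since $\nabla f(\xb^*)$ is positive on the middle third of each path. Choose $\lambda=\|\yb^*\|_\infty$. Then $\XC^*=\{\xb^*\}$.

By \eqref{eq:hoffman} and $\tilde f\ge0$, we have $\lambda^2/H_\infty^2\le\|\nabla f(\xb^*)\|^2\le2L\tilde f(\xb^*)\le2L\tilde f(0)$. Also $F(0)-F^*\le\tilde f(0)$. So $e_0\le\tilde f(0)=\eta p/2$ and $R_0^2\le10\kappa p$. An image that vanishes on the last tail is therefore at distance at least $\sqrt{p\eps}>\eps R_0$ from $\xb^*$.

Say that a node is reached once some image or data array is nonzero there. At first only the first head is reached. Arrays of length $N$ are always supported on edges that meet a reached node. So a product with $\Db^T$ can newly reach only path neighbors of reached nodes. A product with $\Ab$ or $\Ab^T$ can newly reach only their partners, and no other operation reaches a new node. Every walk from the first head to the last tail uses at least $\ell-1\ge\ell/2$ pairs and at least $\ell p$ path edges. The two bounds follow.
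\end{proof}

A sweep contains one product with $\Db^T$. So for fixed $r$, the gradient count in Theorem~\ref{thm:main} is optimal, and the sweep count is optimal up to a factor $O(N^{1/(4r)})$. With $O(\log N)$ arrays and $\eps\le1/(2N)$, both counts are of optimal order, although each sweep then takes $O(\log N)$ inner products per row.

\section{Conclusion}
We have shown that $\ell^1$-regularized reconstruction can be solved at a linear rate with as few as four image-sized arrays. Six arrays give the optimal number of products with the measurement operator. A constant number of arrays brings the work on the transform within any prescribed power of $N$ of the lower bound for unlimited memory.

These are worst-case statements in terms of $\kappa$ and $\chi$. For a voxel grid $\chi$ is of order $n$, so the parameters in \eqref{eq:params} are likely to be very conservative, and we have not tested the method numerically. It remains open whether the factor $N^{1/(4r)}$ can be removed for all transforms with a constant number of arrays. Isotropic total variation is also not covered, since Lemma~\ref{lem:cube} fails for Euclidean balls.

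\end{document}
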